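\documentclass[12pt]{article}

\usepackage[left=1in,top=1.2in,bottom=1in,right=1in]{geometry}
\usepackage{times}
\usepackage{algorithm, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tmin}{\underline{\tau}}
\DeclareMathOperator{\tr}{tr}

\title{G-AMA: A short proof of global linear convergence via scalar inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The G-AMA algorithm of Dalal and Rajaratnam computes the $\ell_1$ penalized estimate of a Gaussian inverse covariance matrix by taking projected gradient steps on the dual problem. Their main theorem confines the eigenvalues of the iterates to an explicit interval and gives an explicit contraction factor. We give a self-contained proof of this theorem, with the same constants, in under two pages. First, the matrix estimates are reduced to the case of $1\times1$ matrices, so that Jacobians and Kronecker products are not needed. Second, both eigenvalue bounds are read off from one inequality that holds for every step accepted by the line search. Third, the same argument shows that the fallback step is always accepted, and gives a linear rate for the long Barzilai--Borwein steps that the algorithm takes in practice.
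\end{abstract}

\section{Introduction}

This paper concerns the convergence of an algorithm for fitting sparse Gaussian graphical models. Let $S\succeq0$ be a $p\times p$ sample covariance matrix, possibly singular, and let $\lambda>0$. The penalized likelihood estimate of the inverse covariance matrix solves
\begin{equation}\label{primal}
\underset{X\succ0}{\text{minimize}}\quad F(X)=-\log\det X+\la S,X\ra+\lambda\|X\|_1,
\end{equation}
where $\la A,B\ra=\tr(AB)$ and $\|X\|_1=\sum_{i,j}|X_{ij}|$. All matrices in this paper are real and symmetric. The dual problem \cite{banerjee} asks for the covariance matrix of largest determinant in a box around $S$:
\begin{equation}\label{dual}
\underset{Y\succ0}{\text{maximize}}\quad \log\det Y+p
\qquad\text{subject to}\quad Y\in\cB=\{W:\ |W_{ij}-S_{ij}|\le\lambda\ \text{for all } i,j\}.
\end{equation}

Dalal and Rajaratnam \cite{gama} introduced G-AMA to solve this pair of problems. Their main result, \cite[Theorem 3.5]{gama}, states that the iterates have eigenvalues in an explicit interval $[\alpha,\beta]$ and converge linearly at an explicit rate. (All references to \cite{gama} are to the 2014 arXiv version; the text of the journal version was not consulted.) The difficulty is that $\cB$ may contain singular and indefinite matrices, and the gradient $Y^{-1}$ of $\log\det Y$ is unbounded near the singular ones.

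The proof in \cite{gama} starts from a contraction estimate, iterates it to bound the largest eigenvalue, passes to the smallest eigenvalue, and then applies the contraction estimate again. Here these questions are separated. An accepted step neither lowers the determinant nor increases the distance to the solution, and this alone gives both eigenvalue bounds. The contraction factor then comes from the scalar identity
\begin{equation}\label{scalar}
\Big(w+\frac{\tau}{w}\Big)-\Big(y+\frac{\tau}{y}\Big)=\Big(1-\frac{\tau}{wy}\Big)(w-y).
\end{equation}

Earlier analyses are reviewed next. Section \ref{s:alg} recalls the algorithm, Section \ref{s:conv} states two lemmas and the theorem, and Section \ref{s:gen} treats general convex constraints. Appendix \ref{s:details} discusses the stopping rule and the step size, and Appendix \ref{s:proofs} contains the proofs. No result of \cite{gama} and no general convergence theorem is used.

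\subsection{Prior Work}

Projected gradient steps were applied to Problem (\ref{dual}) by Duchi, Gould and Koller \cite{duchi}. The rate analyses closest to the present one are of two kinds. Apart from \cite{gama} itself, we know of none that treats the complete statement of Theorem \ref{t:main}.

\subsection*{Analyses Based on Short Steps}

For the primal method G-ISTA, Guillot et al.\ \cite{gista} obtained a contraction factor from the Jacobian of the gradient step. Dalal and Rajaratnam carried this argument over to the dual problem. The form of their constant $\beta$ comes from \cite{gista}, and the determinant bound behind $\alpha$ comes from Hsieh et al.\ \cite{quic}. We keep both. Yao and Sundaram \cite{yao} obtain the same contraction factor for a distributed version of G-AMA, with eigenvalue bounds that require $p\lambda<\lambda_{\min}(S)$. Atchad\'e, Mazumder and Chen \cite{amc} give another analysis of the primal method for short constant steps.

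\subsection*{Analyses Based on Line Search}

Beck and Teboulle \cite[Lemma 2.3]{fista} showed how an accepted proximal gradient step compares with an arbitrary feasible point; see also \cite[Chapter 10]{beck}. Inequality (\ref{key}) below is their inequality with the convexity remainder kept, and we rederive it. Bello-Cruz, Li and Nghia \cite{bln} extend this approach to gradients that are not globally Lipschitz, and derive linear convergence from metric subregularity.

\section{G-AMA: Projected gradient steps for the dual problem}\label{s:alg}

\subsection{Methodology and problem formulation}

Let $\Pi(A)$ be the matrix obtained by moving each entry $A_{ij}$ to the nearest point of the interval $[S_{ij}-\lambda,S_{ij}+\lambda]$. Then
\begin{equation}\label{proj}
\la A-\Pi(A),\,W-\Pi(A)\ra\le0\qquad\text{for all }W\in\cB,
\end{equation}
because each entry contributes a nonpositive term. With the primal variables eliminated, a G-AMA step of size $\tau$ sends $Y\succ0$ to
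\[
T_\tau(Y)=\Pi\big(Y+\tau Y^{-1}\big);
\]
this is equation (5) of \cite{gama}. For $W,Y\succ0$, let
\[
D(W,Y)=\log\det Y-\log\det W+\la Y^{-1},W-Y\ra
\]
be the error at $W$ of the linear approximation of $-\log\det$ around $Y$. We call $\tau>0$ \emph{admissible} at $Y$ if $Y_+=T_\tau(Y)$ passes the line search test
\begin{equation}\label{test}
Y_+\succ0\qquad\text{and}\qquad 2\tau D(Y_+,Y)\le\|Y_+-Y\|_F^2 .
\end{equation}
The second condition says that $-\log\det Y_+$ does not exceed its quadratic model around $Y$. Algorithm \ref{a:gama} is the method of \cite{gama} in this notation. Two misprints in its description there, a sign and an index, have been corrected. Appendix \ref{s:step} explains both and shows that the theorem is false with the misprinted sign.

\begin{algorithm}[ht]
\caption{G-AMA \cite{gama}, written in the dual variable}\label{a:gama}
\begin{tabbing}
\enspace input: $S\succeq0$, $\lambda>0$, and $c\in(0,1)$. Set $Y_0=S+\lambda I$ and $\tau_{0,0}=1$.\\
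\enspace for $k=0,1,\dots$\\
\qquad let $\tau_k$ be the largest of $\tau_{k,0},\,c\tau_{k,0},\,c^2\tau_{k,0},\dots$ that is admissible at $Y_k$,\\
\qquad\qquad or, if this search is cut short, let $\tau_k=\alpha^2$ with $\alpha$ as in (\ref{const});\\
\qquad set $Y_{k+1}=T_{\tau_k}(Y_k)$, and stop if the duality gap is within tolerance;\\
\qquad set $\tau_{k+1,0}=\|Y_{k+1}-Y_k\|_F^2\,\big/\,\la Y_{k+1}-Y_k,\;Y_k^{-1}-Y_{k+1}^{-1}\ra$.
\end{tabbing}
\end{algorithm}

\section{Convergence analysis and rate of convergence}\label{s:conv}

The analysis has three parts. We compare two positive definite matrices through their eigenvalues, we exhibit a set that the iterates cannot leave, and we combine the two.

The positive semidefinite members of $\cB$ form a compact set containing $Y_0=S+\lambda I$. Let $Y_*$ maximize the determinant on this set. Since $\det Y_*\ge\det Y_0\ge\lambda^p$, the matrix $Y_*$ is positive definite and solves Problem (\ref{dual}). Differentiating $\log\det(Y_*+t(W-Y_*))$ at $t=0^+$ gives
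\begin{equation}\label{opt}
\la Y_*^{-1},\,W-Y_*\ra\le0\qquad\text{for all }W\in\cB .
\end{equation}
Appendix \ref{s:stop} checks that $Y_*^{-1}$ is the unique solution of Problem (\ref{primal}). The constants of \cite{gama} are
\begin{equation}\label{const}
\beta=\|Y_*\|_2+r,\qquad \alpha=\frac{\lambda^p}{\beta^{p-1}},\qquad\text{where } r=\|Y_0-Y_*\|_F .
\end{equation}

The first lemma contains all the matrix analysis that we need.

\begin{lemma}\label{l:scalar}
If the eigenvalues of $Y$ and $W$ lie in $[a,b]\subset(0,\infty)$, then for every $\tau>0$,
\begin{gather}
\big\|(W+\tau W^{-1})-(Y+\tau Y^{-1})\big\|_F\le\max\Big\{\Big|1-\frac{\tau}{a^2}\Big|,\Big|1-\frac{\tau}{b^2}\Big|\Big\}\,\|W-Y\|_F,\label{lip}\\
\frac{\|W-Y\|_F^2}{b^2}\le 2D(W,Y)\le\frac{\|W-Y\|_F^2}{a^2}.\label{taylor}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{p:scalar}.
\end{proof}

The second lemma concerns the set
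\[
\cU=\big\{Y\in\cB:\ Y\succ0,\ \ \det Y\ge\lambda^p,\ \ \|Y-Y_*\|_F\le r\big\},
\]
which contains both $Y_0$ and $Y_*$.

\begin{lemma}\label{l:inv}
Let $Y\in\cU$.
\begin{enumerate}
\item[(a)] We have $\alpha I\preceq Y\preceq\beta I$.
\item[(b)] If $\tau$ is admissible at $Y$, then $T_\tau(Y)\in\cU$ and
\begin{equation}\label{dist}
\|T_\tau(Y)-Y_*\|_F^2\le\Big(1-\frac{\tau}{\beta^2}\Big)\|Y-Y_*\|_F^2 .
\end{equation}
\item[(c)] Every $\tau\in(0,\alpha^2]$ is admissible at $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{p:inv}.
\end{proof}

These lemmas give the following theorem, which contains \cite[Theorem 3.5]{gama}.

\begin{theorem}\label{t:main}
Let $Y_0=S+\lambda I$ and $Y_{k+1}=T_{\tau_k}(Y_k)$, where each $\tau_k>0$ is either admissible at $Y_k$ or at most $\alpha^2$, as is the case in Algorithm \ref{a:gama}. Then for every $k$ we have $\alpha I\preceq Y_k\preceq\beta I$ and
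\begin{equation}\label{mt1}
\|Y_{k+1}-Y_*\|_F\le\max\Big\{\Big|1-\frac{\tau_k}{\alpha^2}\Big|,\Big|1-\frac{\tau_k}{\beta^2}\Big|\Big\}\,\|Y_k-Y_*\|_F .
\end{equation}
Let $\tmin\in(0,\alpha^2]$ be a lower bound for the step sizes. For Algorithm \ref{a:gama}, $\tmin=\min\{1,c\alpha^2\}$ is such a bound. Then
\begin{equation}\label{mt2}
\|Y_{k+1}-Y_*\|_F\le\gamma\,\|Y_k-Y_*\|_F
\end{equation}
holds with $\gamma=1-\tmin/\beta^2$ whenever $\tau_k\le\alpha^2$, and with $\gamma=(1-\tmin/\beta^2)^{1/2}$ for every $k$. In particular, $\|Y_k-Y_*\|_F\le\epsilon$ after $\mathcal{O}(\log(1/\epsilon))$ iterations.
\end{theorem}
\begin{proof}
See Appendix \ref{p:main}.
\end{proof}

The proof of (\ref{mt2}) in \cite{gama} takes a constant step $\tau<\alpha^2$, which is the case $\tmin=\tau$. Some lower bound on the steps is necessary. Indeed, $\|Y_{k+1}-Y_k\|_F\le\tau_k\sqrt p/\alpha$, so the iterates cannot converge to $Y_*$ if $\sum_k\tau_k<r\alpha/\sqrt p$.

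\subsection{Connections to the proof of Dalal and Rajaratnam}

Three parts of the original proof are removed.
\begin{enumerate}
\item The fixed point characterization, proved by a case analysis of subgradients, and the quoted nonexpansiveness of proximal maps \cite[Lemmas 3.1 and 4.1]{gama} are replaced by adding (\ref{proj}) to (\ref{opt}).
\item The contraction lemma \cite[Lemma B.1]{gama} vectorizes the gradient step, computes its $p^2\times p^2$ Jacobian, and uses the mean value inequality, Weyl's inequality and the spectrum of a Kronecker product. It is replaced by a weighted sum of instances of (\ref{scalar}).
\item The induction for the upper eigenvalue bound \cite[Lemma 3.3]{gama}, which carries a separate lower bound $\alpha_k$ for each iterate, disappears. The inequality that makes the determinant increase also controls the distance to $Y_*$.
\end{enumerate}

The shorter argument also settles two points left open in \cite{gama}. The induction there assumes $\tau_k<\alpha_k^2$, which the line search does not enforce; Lemma \ref{l:inv}(b) has no such restriction. The lower eigenvalue bound there needs the iterates to stay positive definite with increasing determinant, which is not verified for steps taken without the test; Lemma \ref{l:inv}(c) supplies this.

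\subsection{Connections to general proximal gradient theory}

Inequality (\ref{dist}) has the same form as the rates in \cite[Theorem 3]{amc} and \cite[Chapter 10]{beck}. The former takes eigenvalue bounds as a hypothesis and obtains them, for the primal iteration, from a separate lemma. The latter assumes a Lipschitz gradient on the whole feasible set, which can fail here. Moreover, (\ref{dist}) does not imply the theorem: for $\tau\le\alpha^2$ it gives the factor $(1-\tau/\beta^2)^{1/2}$, whereas (\ref{mt1}) gives $1-\tau/\beta^2$. The theory of \cite{bln} allows unbounded gradients, but it relies on variational analysis and expresses its rates through subregularity constants. The constants of Theorem \ref{t:main} would still have to be derived separately.

\subsection{Connections to trace inequalities}

The method behind Lemma \ref{l:scalar}, expansion in the eigenbases of both matrices, is classical and familiar from the proof of Klein's inequality. It is used for Frobenius norm estimates of matrix functions in \cite{kittaneh,wihler}, and for matrix divergences such as $D$ in \cite{dt}. A similar computation appears in \cite{glad} for a different graphical lasso iteration. The continuity argument for Lemma \ref{l:inv}(c) is also of a standard kind. Our contribution is the way these tools and (\ref{key}) are combined to prove the whole theorem.

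\section{Generalized G-AMA}\label{s:gen}

The box $\cB$ may be replaced by other convex constraints on the covariance matrix, as in the first of the two extensions in \cite[Section 4]{gama}. We do not consider the second extension, which changes the primal penalty.

\begin{theorem}
Let $\cB$ be any compact convex set of symmetric matrices, let $\Pi$ be the projection onto $\cB$ in the Frobenius norm, and let $Y_0\in\cB$ be any positive definite starting point. Then Theorem \ref{t:main} holds with $\det Y_0$ in place of $\lambda^p$ in (\ref{const}).
\end{theorem}
\begin{proof}
Make the same replacement in the definition of $\cU$. The maximizer $Y_*$ exists and satisfies (\ref{opt}) as before. The projection onto a closed convex set is continuous, fixes that set, and satisfies (\ref{proj}). Appendix \ref{s:proofs} uses nothing else about $\cB$ or $\Pi$.
\end{proof}

\section{Conclusion}

The convergence theorem for G-AMA rests on two elementary facts. Accepted steps preserve a set defined by a determinant bound and a distance bound, and the estimates needed on that set follow from their scalar cases. This recovers the constants of Dalal and Rajaratnam and gives a linear rate for every step that their line search accepts.

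\appendix

\section{Algorithm Details}\label{s:details}

The remarks in this appendix relate our formulation to that of \cite{gama}. They are not used in Appendix \ref{s:proofs}.

\subsection{Termination criteria}\label{s:stop}

For $X\succ0$,
\[
F(X)=-\log\det X+\max_{W\in\cB}\la W,X\ra\ \ge\ -\log\det X+\la Y_*,X\ra=\log\det Y_*+p+D(X,Y_*^{-1}).
\]
By (\ref{opt}), equality holds at $X=Y_*^{-1}$. By (\ref{taylor}), the last term is positive for every other $X$. Hence $Y_*^{-1}$ is the unique solution of Problem (\ref{primal}), and the two problems have the same optimal value.

The duality gap tested in Algorithm \ref{a:gama} is $F(Y_k^{-1})-\log\det Y_{k+1}-p$. On matrices with eigenvalues in $[\alpha,\beta]$ this is a Lipschitz function of $(Y_k,Y_{k+1})$, and it vanishes at $(Y_*,Y_*)$. It therefore also falls below $\epsilon$ after $\mathcal{O}(\log(1/\epsilon))$ iterations.

\subsection{Choice of step size}\label{s:step}

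The trial step $\tau_{k+1,0}$ is the Barzilai--Borwein step \cite{bb}, as specified in \cite[Appendix A.2]{gama}. In the formula printed there, the indices of the two inverses lag by one, which leaves it undefined at $k=0$.

The sufficient descent test is described in \cite{gama} as a comparison with the local quadratic model of $-\log\det$, whose linear term is $-\la Y^{-1},Y_+-Y\ra$. This is (\ref{test}). Equation (6) of \cite{gama} prints that term with a plus sign, and with that sign the eigenvalue bound fails. Take $p=2$, $\lambda=1/2$, and all entries of $S$ equal to $1/10$. Then $Y_*=\frac35I$ and $\beta=(6+\sqrt2)/10<3/4$. The first trial step $\tau=1$ produces
\[
Y_1=\begin{pmatrix}3/5&-13/70\\-13/70&3/5\end{pmatrix}\succ0 .
\]
The printed test reads $\log(343/319)\le 8/49+4/49$ and accepts this step, although $\|Y_1\|_2=11/14>\beta$. Test (\ref{test}) rejects it. For steps $\tau_k\le\alpha^2$ the sign plays no role, since Theorem \ref{t:main} imposes no test on them.

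\section{Lemmas and Proofs from Section \ref{s:conv}}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:scalar}}\label{p:scalar}

\begin{proof}
For numbers $y,w\in[a,b]$, inequality (\ref{lip}) follows from (\ref{scalar}). Inequality (\ref{taylor}) follows from Taylor's formula $2D(w,y)=(w-y)^2/\xi^2$, with $\xi$ between $y$ and $w$.

For matrices, write $Y=\sum_iy_iu_iu_i^T$ and $W=\sum_jw_jv_jv_j^T$ in orthonormal eigenbases, and put $c_{ij}=(u_i^Tv_j)^2\ge0$. For any scalar functions $f$ and $g$, including constants,
\[
\tr\big(f(Y)g(W)\big)=\sum_{i,j}c_{ij}f(y_i)g(w_j).
\]
Applying this term by term, with $\log\det=\tr\log$, gives
\[
\|f(W)-f(Y)\|_F^2=\sum_{i,j}c_{ij}\big(f(w_j)-f(y_i)\big)^2,\qquad D(W,Y)=\sum_{i,j}c_{ij}D(w_j,y_i).
\]
Take $f(x)=x$ and $f(x)=x+\tau/x$. Then (\ref{taylor}) and the square of (\ref{lip}) are sums of their scalar cases with the weights $c_{ij}$.
\end{proof}

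\subsection{Proof of Lemma \ref{l:inv}}\label{p:inv}

\begin{proof}
(a) We have $\|Y\|_2\le\|Y_*\|_2+\|Y-Y_*\|_F\le\beta$, and therefore $\lambda^p\le\det Y\le\lambda_{\min}(Y)\,\beta^{p-1}$.

\medskip
(b) Let $Y_+=T_\tau(Y)$, and let $W\in\cB$ be positive definite. Using first the definition of $D$, and then (\ref{test}) and (\ref{proj}) with $A=Y+\tau Y^{-1}$, we obtain
\begin{align}
2\tau\log\frac{\det W}{\det Y_+}+2\tau D(W,Y)
&=2\tau D(Y_+,Y)+2\tau\la Y^{-1},W-Y_+\ra\nonumber\\
&\le\|Y_+-Y\|_F^2+2\la Y_+-Y,\,W-Y_+\ra\nonumber\\
&=\|W-Y\|_F^2-\|W-Y_+\|_F^2.\label{key}
\end{align}
The choice $W=Y$ gives $\det Y_+\ge\det Y$. For $W=Y_*$, the logarithm is nonnegative, and $2D(Y_*,Y)\ge\|Y-Y_*\|_F^2/\beta^2$ by (a) and (\ref{taylor}). This gives (\ref{dist}). The two conclusions together show that $Y_+\in\cU$.

\medskip
(c) Let $m(t)=\lambda_{\min}(T_t(Y))$. This function is continuous, and $m(0)=\lambda_{\min}(Y)\ge\alpha$. Any $t\in(0,\alpha^2]$ with $m(t)\ge\sqrt t$ is admissible, by the upper bound in (\ref{taylor}) with $a=\sqrt t$. So if some $\tau\in(0,\alpha^2]$ were not admissible, we would have $m(\tau)<\sqrt\tau$, and hence $m(t)=\sqrt t$ for some $t\in(0,\tau)$. This $t$ is admissible, so (b) and (a) give $\sqrt t=m(t)\ge\alpha$. That contradicts $t<\tau\le\alpha^2$.
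\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{p:main}

\begin{proof}
Since $Y_0\in\cU$, Lemma \ref{l:inv} shows that every $\tau_k$ is admissible, every $Y_k$ lies in $\cU$, and the eigenvalues of $Y_k$ and $Y_*$ lie in $[\alpha,\beta]$.

Let $E=Y_{k+1}-Y_*$. Inequality (\ref{proj}) with $W=Y_*$ gives $\la Y_k+\tau_kY_k^{-1}-Y_{k+1},E\ra\ge0$, and (\ref{opt}) with $W=Y_{k+1}$ gives $-\tau_k\la Y_*^{-1},E\ra\ge0$. Their sum is
\[
\|E\|_F^2\le\big\la(Y_k+\tau_kY_k^{-1})-(Y_*+\tau_kY_*^{-1}),\,E\big\ra .
\]
The Cauchy--Schwarz inequality and (\ref{lip}) now give (\ref{mt1}). If $\tau_k\le\alpha^2$, the factor in (\ref{mt1}) equals $1-\tau_k/\beta^2$, which proves (\ref{mt2}) with the first value of $\gamma$. The second value comes from (\ref{dist}). Thus $\|Y_k-Y_*\|_F\le r\exp\big(-k\tmin/(2\beta^2)\big)$, which gives the iteration count.

It remains to bound the steps of Algorithm \ref{a:gama} from below. If $Y_{k+1}=Y_k$, then $Y_k=Y_*$ by (\ref{dist}), and the solution has been reached. Otherwise the denominator of $\tau_{k+1,0}$ equals $D(Y_{k+1},Y_k)+D(Y_k,Y_{k+1})$, so (\ref{taylor}) gives $\alpha^2\le\tau_{k+1,0}\le\beta^2$. Each search therefore starts at $1$ or at a value of at least $\alpha^2$, and by Lemma \ref{l:inv}(c) it rejects only values above $\alpha^2$. Hence $\tau_k\ge\min\{1,c\alpha^2\}$, a bound that the fallback step also satisfies.
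\end{proof}

\end{document}
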